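# ADDITIVE REGRESSION BEYOND SQUARED ERROR: TAIL DEPENDENCE AND DIMENSION-DEPENDENT RATES FOR SERIES ESTIMATORS

Claude

*Autonomous unpublished manuscript*

This paper shows that the dimension-free rate of convergence of least-squares series estimators of additive models does not extend from squared error to $L^q$ loss for all $q$. The errors are normal. The regressors are i.i.d. with uniform marginals and well-conditioned population Gram matrices, and their density is a bounded perturbation of a regular exchangeable copula density with tail dependence. An explicit equation assigns to the copula an index $\theta\in[0,1/2)$.

For $q>1/\theta$, we construct an arbitrarily small perturbation and a regression function for which series estimators lose at least $\theta-1/q$ derivatives, under every truncation rule that gives a unique fit. This lower bound covers polynomial, trigonometric, Fourier flexible form, and spline series. For splines of sufficient degree, an upper bound with the same exponent holds. The index is zero with two regressors and can be arbitrarily close to $1/2$ with three. For the Clayton copula with parameter $\alpha<1/2$, it depends on the number of regressors and tends to $1/2-\alpha$.

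## 1. INTRODUCTION

This paper asks for which loss functions series estimators of additive regression models converge at a rate that is free of the number $d$ of regressors.

With one regressor and $s$ derivatives, the optimal rate is $n^{-s/(2s+1)}$ in every $L^q$ norm with $q<\infty$, and it is slower only by a logarithmic factor when $q=\infty$ (Stone [16]). Stone [17] obtains the same $L^2$ rate for additive models whose regressor density is bounded above and away from zero. Andrews and Whang [1] show that no restriction on the regressors is needed if performance is measured by mean average squared error (MASE). They treat additive interactive models of any order, with fixed or data-dependent truncation, and compare their rates with the optimal pointwise and $L^2$ rates. This raises the question of whether their conclusion holds for stronger criteria, at least when the regressors are far from collinear.

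We show that it does not, even without interactions. To a tail-dependent copula we attach a function $\kappa$, the Mellin transform of its bivariate tail density. Let $\theta$ be the largest real part below $1/2$ of a root of

$$1+(d-1)\kappa(z)=0, \tag{1.1}$$

with $\theta=0$ if no root has real part in $(0,1/2)$. Under the assumptions of Section 2, and in the worst case over bounded perturbations of the copula density, the best $L^q$ rate of an additive spline estimator is

$$n^{-s_q/(2s_q+1)+o(1)},\qquad s_q=s-\max\{\theta-1/q,\,0\},\qquad 2\le q\le\infty. \tag{1.2}$$

The lower bound for $q>1/\theta$ also applies to the three families of series functions named in [1]. It uses one regressor density and one regression function, neither depending on $n$, and it holds simultaneously for all truncation vectors that give a unique fit. Through (1.1), the number of regressors enters the exponent even when the bivariate distributions of the copula are held fixed.

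The closest earlier results are upper bounds. For splines with $m$ terms, Newey [15] bounds the uniform error under an eigenvalue condition, with bias term $m^{1/2-s}$. Belloni et al. [2] and Chen and Christensen [4] replace the factor $m^{1/2}$ by a Lebesgue constant or a related quantity; see also [3]. Huang [12] shows that this constant is bounded for tensor-product splines when the density is bounded above and away from zero. These results leave open whether the eigenvalue condition suffices for additive splines, for which each univariate projection is stable. Our examples show that it does not, and that Newey's exponent $1/2$ cannot be lowered. We know of no earlier lower bound of this kind for additive splines.

The method borrows from the theory of elliptic equations on domains with corners. There, singular exponents are found by Mellin transformation (Kondrat'ev [13]), and a corner can degrade the accuracy of a Galerkin projection (Wahlbin [19]). Here the corner is the joint tail of the regressors. Approximation error made in the interior is amplified on its way into that tail.

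The loss is less than half a derivative, so it is much milder than the full curse of dimensionality. It is also specific to the estimator: a two-step procedure in the spirit of Horowitz and Mammen [11] and Gregory, Mammen, and Wahl [10] avoids it.

Section 2 gives the model and assumptions. Section 3 evaluates $\theta$ and relates it to conditional expectations. Section 4 proves the lower and upper bounds. Section 5 treats automatic truncation and the two-step procedure.

## 2. SERIES ESTIMATORS WITH TAIL-DEPENDENT REGRESSORS

Fix integers $d\ge2$ and $s\ge1$. The model is

$$Y_i=g(X_i)+U_i,\qquad g(x)=\sum_{j=1}^d g_j(x_j),\qquad i=1,\dots,n. \tag{2.1}$$

**Assumption A.1.** The $X_i$ are i.i.d. with a density $p$ on $(0,1)^d$ that has uniform marginals. The $U_i$ are independent mean zero normal variables, independent of the regressors, with variances bounded above and away from zero.

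We write $\|\cdot\|_q$ and $\langle\cdot,\cdot\rangle$ for norms and integrals of products under $p$. For functions of one variable these refer to Lebesgue measure. The sample inner product and norm are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. The exponent conjugate to $q$ is $q'$. Constants $C$ do not depend on $n$ or on truncation parameters. The abbreviation "wp$\to1$" means "with probability tending to one."

### 2.1. The Regressors

The density $p$ is a perturbation of a reference density $p_0$.

**Assumption A.2.** (i) $p_0$ is continuous and positive on $(0,1)^d$, is exchangeable, and has uniform marginals.

(ii) Its bivariate marginal density $c$ is continuously differentiable. For some $\gamma\in(0,1/2)$ and some function $\lambda$ on $(0,\infty)^2$ that is homogeneous of degree $-1$,

$$c(x,y)+y\,|\partial_yc(x,y)|\le\frac{C}{x+y},\qquad |c(x,y)-\lambda(x,y)|\le C(x+y)^{\gamma-1}. \tag{2.2}$$

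(iii) $1+(d-1)\kappa(z)>0$ when $\operatorname{Re}z=1/2$, where

$$\kappa(z)=\int_0^\infty\lambda(1,t)\,t^{-z}\,dt. \tag{2.3}$$

Let $\mathcal P$ be the class of densities $p$ with uniform marginals such that $p\ge p_0/2$ and $p-p_0$ is bounded.

The function $\lambda(x,y)=\lim_{h\downarrow0}h\,c(hx,hy)$ is the tail density of the copula, as in Li and Wu [14]. It vanishes for independent regressors. Part (iii) excludes approximate collinearity in the tail; see Lemma 1(a).

We record some properties of $\kappa$. The function $\lambda$ is symmetric and satisfies $0\le\lambda\le C/(x+y)$. Fatou's lemma gives $\kappa(0)\le1$, and the substitution $t\mapsto1/t$ gives $\kappa(z)=\kappa(1-z)$. Hence $\kappa$ is continuous on $0\le\operatorname{Re}z\le1$, analytic inside this strip, and real on its central line. It tends to zero uniformly as $|\operatorname{Im}z|\to\infty$, by the Riemann–Lebesgue lemma. Since $t^{-\sigma}<1-\sigma+\sigma/t$ for $t\ne1$ and $0<\sigma<1$,

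$$|\kappa(z)|<1\quad\text{for }0<\operatorname{Re}z<1. \tag{2.4}$$

Define the *loss index* by

$$\theta=\max\big(\{0\}\cup\{\operatorname{Re}z:\ 0<\operatorname{Re}z\le1/2,\ 1+(d-1)\kappa(z)=0\}\big). \tag{2.5}$$

The maximum is attained and is less than $1/2$. Neither $1+(d-1)\kappa$ nor $1-\kappa$ vanishes on $\theta<\operatorname{Re}z<1-\theta$. We put $1/\theta=\infty$ when $\theta=0$, and define $s_q$ by (1.2).

### 2.2. The Estimators

Let $V_1\subset V_2\subset\cdots$ be spaces of bounded functions on $(0,1)$ that contain the constants and satisfy $m\le\dim V_m\le Cm$. Let $P_m$ be the orthogonal projection of $L^2(0,1)$ onto $V_m$, and let $Q_m=I-P_m$.

For a truncation vector $k=(k_1,\dots,k_d)$, put

$$k_-=\min_jk_j,\qquad k_+=\max_jk_j,\qquad \mathcal V_k=\Big\{\sum_jv_j(x_j):v_j\in V_{k_j}\Big\}.$$

A scalar subscript $m$ stands for $(m,\dots,m)$. The population and sample least-squares projections onto $\mathcal V_k$ are $\Pi_k$ and $\hat\Pi_k$. The series estimator is $\hat g_k=\hat\Pi_kY$. Let $\mathcal K_n$ be the random set of all $k$ for which this fitted function is unique. Every $k\in\mathcal K_n$ has $k_+\le n$.

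**Assumption A.3.** (i) For every $m$ and $u\in C_c^\infty(0,1)$, some $v\in V_m$ satisfies $\|u-v\|_t\le Cm^{-s-1}\|u^{(s+1)}\|_t$ for all $1\le t\le\infty$, with $C$ independent of $u$. (ii) $\|v\|_\infty\le Cm\|v\|_2$ for all $v\in V_m$.

**Assumption A.4.** For each $2\le t<\infty$, $\|P_mu\|_t\le C_t\|u\|_t$ for all $u\in L^t$, and $\|v\|_\infty\le C_tm^{1/t}\|v\|_t$ for all $v\in V_m$.

Assumption A.3 holds for polynomial, trigonometric, and Fourier flexible form series, and for splines of fixed degree at least $s$ with equally spaced dyadic knots. Assumption A.4 is used only for upper bounds. It holds for these splines and for trigonometric series of period one.$^1$ By interpolation of norms, it implies

$$\|u\|_q\le Cm^{1/t-1/q}\big(\|u\|_t+\operatorname{dist}_\infty(u,V_m)\big),\qquad 2\le t\le q\le\infty,\quad t<\infty. \tag{2.6}$$

## 3. TWO REGRESSORS VERSUS THREE OR MORE

We first determine how large the loss index can be. The Clayton [5] copula with parameter $\alpha>0$ has distribution function $(\sum_jx_j^{-\alpha}-d+1)^{-1/\alpha}$.

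**THEOREM 1.** *(a) Under Assumption A.2, $\theta=0$ if $d=2$.*

*(b) The Clayton density satisfies Assumption A.2. Its index $\theta(d,\alpha)$ is zero if $\alpha\ge1/2$. If $\alpha<1/2$, then*

$$\theta(d,\alpha)<1/2-\alpha\qquad\text{and}\qquad\lim_{d\to\infty}\theta(d,\alpha)=1/2-\alpha.$$

*For each $d\ge3$, $\theta(d,\alpha)>0$ for all sufficiently small $\alpha$.*

*(c) For each $d\ge3$ and $0<\theta_0<1/2$, some $p_0$ that is bounded away from zero satisfies Assumption A.2 with $\theta>\theta_0$. Given $\theta_0$ and $\eta>0$, for all large $d$ it can be chosen so that, under $p_0$,*

$$(1-\eta)\sum_j\|u_j\|_2^2\le\Big\|\sum_ju_j(x_j)\Big\|_2^2\le(1+\eta)\sum_j\|u_j\|_2^2 \tag{3.1}$$

*for all mean zero $u_j\in L^2(0,1)$.*

**Comment.** In part (b), the bivariate distributions do not change with $d$, yet the index takes infinitely many values when $\alpha<1/2$. Part (c) shows that a nearly maximal index is compatible with nearly orthogonal components.

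**Proof of Theorem 1.** Part (a) follows from (2.4).

For part (b), put $\nu=1/\alpha$. Then

$$c(x,y)=(1+\alpha)(xy)^\alpha S^{-2-\nu},\qquad S=x^\alpha+y^\alpha-(xy)^\alpha.$$

Define $\lambda$ by replacing $S$ with $x^\alpha+y^\alpha$. We have $S\ge\max(x,y)^\alpha$ and $S/(x^\alpha+y^\alpha)=1-O(\min(x,y)^\alpha)$. Also, $y\,\partial_y\log c$ is bounded. These facts give (2.2). A beta integral yields

$$\kappa(z)=\frac{\Gamma(1+\nu z)\,\Gamma(1+\nu-\nu z)}{\Gamma(1+\nu)}, \tag{3.2}$$

which is positive on $\operatorname{Re}z=1/2$. Thus Assumption A.2 holds.

Write $\nu z=a+it$ with $0<a<\nu/2$. There are no roots with $t=0$, and by conjugation we may take $t>0$. The series for $\Gamma'/\Gamma$ gives, for the branch of the argument that vanishes at $t=0$,

$$-\arg\kappa(z)=\int_{1+a}^{1+\nu-a}\sum_{j\ge0}\frac{t}{(x+j)^2+t^2}\,dx\ \in\ \Big(0,\ \frac\pi2(\nu-2a)\Big).$$

Here the sum is less than $\int_0^\infty t(u^2+t^2)^{-1}du=\pi/2$. So $\kappa(z)$ can be negative only if $\nu-2a>2$, that is, $\operatorname{Re}z<1/2-\alpha$.

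By Stirling's formula, as $t\to\infty$ and locally uniformly in complex $w$,

$$\kappa\big((w+it)/\nu\big)\sim M(t)\,e^{i\pi(w-\nu/2)},\qquad M(t)=\frac{2\pi t^{1+\nu}e^{-\pi t}}{\Gamma(1+\nu)}.$$

Choose $t_d\to\infty$ with $(d-1)M(t_d)=1$. Then $1+(d-1)\kappa((w+it_d)/\nu)$ converges to $1+e^{i\pi(w-\nu/2)}$, which vanishes at $w=\nu/2-1$. Hurwitz's theorem gives the stated limit.

Next fix $d\ge3$ and let $\nu\to\infty$. Then $\kappa(w/(\nu\log\nu))\to e^{-w}$ locally uniformly. The function $1+(d-1)e^{-w}$ vanishes at $\log(d-1)+i\pi$, which has positive real part. Hurwitz's theorem gives $\theta>0$.

For part (c), let $W$ be exchangeable with a smooth density of compact support in $(0,1)^d$. Let $f_2$ be its bivariate density and let $\mu=EW_1^{-1}>1$. Multiply $W$ by an independent scalar that is uniform on $(0,1)$. The product has a density $p_1$, with marginal density $\mu_1(x)=E[W_1^{-1}1(x<W_1)]\le\mu$. For $0<\tau<1$, set

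$$h=1-\tau\mu_1/\mu,\qquad H=\int_0^1h=1-\tau/\mu,\qquad p_0(x)=\frac\tau\mu\,p_1(x)+H^{1-d}\prod_jh(x_j).$$

This density is bounded away from zero and satisfies A.2(i). Its bivariate marginal is

$$c(x,y)=\frac\tau\mu\int_0^1r^{-2}f_2(x/r,y/r)\,dr+\frac{h(x)h(y)}H. \tag{3.3}$$

Let $\lambda$ be the first term with the integral extended to $(0,\infty)$. The integrand vanishes for $r\le\max(x,y)$, and $h'$ and $c-\lambda$ are bounded. Hence (2.2) holds. A change of variables gives $\kappa(z)=\tau E[W_1^{z-1}W_2^{-z}]/\mu$. On $\operatorname{Re}z=1/2$, therefore,

$$1+(d-1)\kappa(z)=1-\tau+\frac{\tau}{d\mu}E\Big|\sum_jW_j^{-z}\Big|^2>0.$$

Take $\theta_1\in(\theta_0,1/2)$ and $L=\theta_1^{-1}\log(d-1)$. Let $\tau\to1$, and let $W$ approach a random permutation of $(e^{-L},1,\dots,1)$ with its coordinates bounded away from zero. Locally uniformly,

$$1+(d-1)\kappa(z)\ \to\ \frac{(e^{Lz}+d-1)(e^{L(1-z)}+d-1)}{e^L+d-1}.$$

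The limit vanishes at $\theta_1+i\pi/L$. Thus $\theta>\theta_0$ for a sufficiently close approximation.

On mean zero functions, the operator with kernel (3.3) has $L^2$ norm at most $\kappa(1/2)+1/(\mu-1)$. The first term follows from Minkowski's inequality, and the second from $\|h-H\|_2^2\le1/\mu$. In the above limit, $d-1$ times this bound is $O(de^{-L/2}+d^2e^{-L})$. This tends to zero as $d\to\infty$ because $\theta_1<1/2$, and (3.1) follows. ∎

The index matters through the conditional expectation operator

$$Ku(x)=\int_0^1c(x,y)u(y)\,dy,$$

which is a contraction on every $L^t(0,1)$. Let $\mathcal H$ be the Hilbert space of $d$-tuples of mean zero functions in $L^2(0,1)$. Define the Gram operator on $\mathcal H$ by $(G\mathbf u)_j=u_j+\sum_{l\ne j}Ku_l$.

**LEMMA 1.** *Suppose Assumption A.2 holds.*

*(a) $G$ is bounded below by a positive multiple of the identity. There is a constant $C_0$ such that, for every $p\in\mathcal P$ and every $h=\sum_jh_j(x_j)$ whose components are square integrable and have equal means,*

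$$\sum_j\|h_j\|_2\le C_0\|h\|_2. \tag{3.4}$$

*(b) If $\theta>0$, there is a real function $f\in C^1(0,1)$ such that*

$$|f(x)|+x|f'(x)|\le Cx^{\theta-1},\qquad f\notin L^2,\qquad \rho:=f+(d-1)Kf\in L^2. \tag{3.5}$$

*(c) If $2\le t<1/\theta$ and $G\mathbf u=\mathbf y$ in $\mathcal H$, then $\max_j\|u_j\|_t\le C\max_j\|y_j\|_\infty$.*

**Comment.** Part (b) drives the lower bound. The sum $\sum_jf(x_j)$ has infinite variance, but its conditional expectation given any one regressor has finite variance.

**Proof of Lemma 1.** For functions on $(0,\infty)$, let

$$\Lambda u(x)=\int_0^\infty\lambda(x,y)u(y)\,dy=\int_0^\infty\lambda(1,t)u(xt)\,dt.$$

Then $\Lambda x^{-z}=\kappa(z)x^{-z}$. Let $a$ denote either $d-1$ or $-1$. The operator $G$ acts as $I+(d-1)K$ on tuples with equal entries and as $I-K$ on tuples that sum to zero.

(a) By A.2(iii), (2.4), and Plancherel's theorem for the Mellin transform, $I+a\Lambda\ge\eta_0I$ on $L^2(0,\infty)$ for some $\eta_0>0$. By (2.2), $c-\lambda$ is square integrable on $(0,1)^2$. So the quadratic form of $G$ is the sum of a form bounded below by $\eta_0$ and a compact form.

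Suppose the form of $G$ tends to zero along a sequence of unit vectors. Pass to a subsequence with weak limit $\mathbf u$. Lower semicontinuity gives $\int(\sum_ju_j)^2p_0=0$, and hence $\mathbf u=0$. The compact form then tends to zero, which is a contradiction. Inequality (3.4) follows by separating the mean of $h$ and using $p\ge p_0/2$.

For (b) and (c), let $B_\sigma$ be the space with norm $\operatorname{ess\,sup}x^\sigma|u(x)|$, on $(0,\infty)$ or on $(0,1)$. We use two facts.

The first is the Wiener–Gelfand theorem for weighted convolution algebras [9, Ch. III]. Suppose $1+a\kappa$ has no zero on $\sigma'\le\operatorname{Re}z\le\sigma$, where $0<\sigma'\le\sigma<1$. Then $I+a\Lambda$ has an inverse of the form $u\mapsto u+\int\omega(t)u(\cdot\,t)\,dt$, with $\int|\omega(t)|(t^{-\sigma}+t^{-\sigma'})\,dt<\infty$. This one inverse acts boundedly on both $B_\sigma(0,\infty)$ and $B_{\sigma'}(0,\infty)$.

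Second, let $u\in B_\sigma(0,\infty)$ with $0<\sigma<1$, and let $K$ act on the restriction of $u$ to $(0,1)$. For $0<x<1$, (2.2) gives

$$|Ku(x)-\Lambda u(x)|\le C\|u\|_{B_\sigma}\Big(1+\int_0^1(x+y)^{\gamma-1}y^{-\sigma}dy\Big)\le C\|u\|_{B_\sigma}\,x^{-\sigma'} \tag{3.6}$$

whenever $\sigma'>0$ and $\sigma'\ge\sigma-\gamma$.

(b) Take $a=d-1$ and a root $z$ of (1.1) with $\operatorname{Re}z=1-\theta$. Put $\sigma_j=1-\theta-j\gamma$. Let $J$ be the first index with $\sigma_J<1/2$, so that $\sigma_J>0$. Set $u_0=x^{-z}$. Since $(I+a\Lambda)u_0=0$, (3.6) shows that $\rho_1=(I+aK)u_0$ lies in $B_{\sigma_1}(0,1)$.

For $1\le j<J$, extend $\rho_j$ by zero and define

$$u_j=-(I+a\Lambda)^{-1}\rho_j\in B_{\sigma_j}(0,\infty),\qquad \rho_{j+1}=\rho_j+(I+aK)u_j.$$

The inverse exists because $1/2\le\sigma_j<1-\theta$. By (3.6), $\rho_{j+1}\in B_{\sigma_{j+1}}(0,1)$. Thus $u=\sum_{j<J}u_j$ satisfies $(I+aK)u=\rho_J\in L^2(0,1)$.

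Put $f=-aKu=u-\rho_J$. The first expression and (2.2) give the bounds on $f$ and $f'$. The second gives $f=x^{-z}+O(x^{-\sigma_1})$, so $f\notin L^2$. Finally, $(I+aK)f=-aK\rho_J\in L^2$. Either the real or the imaginary part of $f$ satisfies (3.5).

(c) By (a) and the decomposition of $G$, it suffices to treat $(I+aK)u=y$ with $\|u\|_2+\|y\|_\infty\le1$. The Cauchy–Schwarz inequality gives $|Ku(x)|\le Cx^{-1/2}$, so $\|u\|_{B_{1/2}}\le C$. Fix $\sigma_*\in(\theta,1/t)$ and extend $u$ by zero.

Suppose $\|u\|_{B_\sigma}\le C$ with $\sigma_*<\sigma\le1/2$, and let $\sigma'=\max(\sigma-\gamma,\sigma_*)$. Then $|(I+a\Lambda)u|\le Cx^{-\sigma'}$ on $(0,\infty)$. This follows from (3.6) for $x<1$, and from $|\Lambda u|\le C/x$ for $x\ge1$. Applying the common inverse gives $\|u\|_{B_{\sigma'}}\le C$. After finitely many steps $|u|\le Cx^{-\sigma_*}$, and this bound is in $L^t(0,1)$. ∎

## 4. RATES OF CONVERGENCE

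Both bounds use the following consequence of the matrix Bernstein inequality [18]. Let $\mathcal V$ be a nonrandom space on which $\|h\|_\infty\le\zeta_n\|h\|_2$, and suppose $\Delta_n=\zeta_n(\log n/n)^{1/2}\to0$. Then, wp$\to1$,

$$|\langle h,h'\rangle_n-\langle h,h'\rangle|\le C\Delta_n\|h\|_2\|h'\|_2\qquad\forall h,h'\in\mathcal V. \tag{4.1}$$

On this event, let $\mathcal V_k\subset\mathcal V$ and let $\ell$ be a linear functional on $\mathcal V_k$ with $L^2$ norm $\|\ell\|$. Given the regressors, $\ell(\hat\Pi_kU)$ is normal with mean zero and

$$\operatorname{Var}\big(\ell(\hat\Pi_kU)\mid X_1,\dots,X_n\big)\le C\|\ell\|^2/n. \tag{4.2}$$

By (3.4), one may take $\zeta_n=Cm$ for $\mathcal V_m$ under Assumption A.3, and $\zeta_n=Cm^{1/2}$ under Assumption A.4.

We also need to approximate singular functions.

**LEMMA 2.** *Suppose Assumption A.3 holds. Let $u\in C^1(0,1)$ satisfy $|u|+x|u'|\le x^{-\sigma}$, where $0\le\sigma<1$. If $t\ge1$ and $\sigma<1/t<1+\sigma$, some $v\in V_m$ satisfies $\|u-v\|_t\le Cm^{\sigma-1/t}$. If $\sigma>1/2$, the same $v$ satisfies $\|v\|_2\le Cm^{\sigma-1/2}$. The constants do not depend on $u$.*

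**Proof of Lemma 2.** For $m\le6$, take $v=0$. Otherwise put $h=1/m$. Multiply $u$ by a smooth cutoff that equals one on $[3h,1-3h]$, vanishes outside $[2h,1-2h]$, and has derivative $O(1/h)$. Call the product $\tilde u$. Direct integration gives

$$\|u-\tilde u\|_t+h\|\tilde u'\|_t\le Ch^{1/t-\sigma}.$$

For $\sigma>1/2$, it also gives $\|\tilde u\|_2+h\|\tilde u'\|_2\le Ch^{1/2-\sigma}$.

Mollification at scale $h$ produces $u_h\in C_c^\infty(0,1)$ with $\|u_h-\tilde u\|_r+h^{s+1}\|u_h^{(s+1)}\|_r\le Ch\|\tilde u'\|_r$ for all $r\ge1$. Apply A.3(i) to $u_h$. ∎

### 4.1. A Lower Bound for All Truncation Vectors

**THEOREM 2.** *Suppose Assumptions A.2 and A.3 hold and $\theta>0$. For every $\eta>0$ there exist*

- *a continuous density $p\in\mathcal P$ that satisfies $|p/p_0-1|\le\eta$ and equals $p_0$ outside a compact subset of $(0,1)^d$, and*
- *a regression function $g(x)=\sum_jg_0(x_j)$, where $g_0\in C_c^s(0,1)$ and $\operatorname{dist}_\infty(g_0,V_m)=O(m^{-s})$,*

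*with the following property. Under Assumption A.1, for each $q\in(1/\theta,\infty]$, wp$\to1$,*

$$\|\hat g_k-g\|_q\ \ge\ \frac{k_+^{-s_q}+(k_+/n)^{1/2}}{C(\log n)^6}\qquad\forall k\in\mathcal K_n. \tag{4.3}$$

**Comment 1.** The additive model is correctly specified. For the same data, the bound (4.5) of [1] gives MASE of order at most $n^{-2s/(2s+1)}$ when each $k_j$ is of order $n^{1/(2s+1)}$.

**Comment 2.** Take $q=\infty$ and use Theorem 1(c). It follows that the exponent $1/2$ in the bias term $m^{1/2-s}$ of [15] cannot be reduced for additive splines with three regressors. If $d$ may be any fixed number, it cannot be reduced even under (3.1).

The proof uses a smooth function $g_0$ and a rough function $b$ whose oscillations are aligned at every scale.

**LEMMA 3.** *Suppose Assumptions A.2 and A.3 hold, and fix $\rho,w\in L^2(0,1)$. There are mean zero functions $g_0\in C^s$ and $b\in C^0$, supported in $[1/4,3/4]$, such that $\operatorname{dist}_\infty(g_0,V_m)\le Cm^{-s}$ and, for $r_m=Q_mg_0$ and all large $m$,*

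$$\beta_m:=\langle b,r_m\rangle\ge\frac{m^{-s}}{C(\log m)^4},\qquad \|Kr_m\|_2+|\langle\rho,r_m\rangle|+|\langle w,r_m\rangle|\le Cm^{-s-1/4}. \tag{4.4}$$

**Proof of Lemma 3.** Take $\psi\in C_c^\infty(0,1)$ with mean zero and $\|\psi\|_2=1$. For $l\ge2$ and $2^{l-2}\le i<3\cdot2^{l-2}$, let $\psi_{li}(x)=\psi(2^lx-i)$. At level $l$ there are $2^{l-1}$ such functions. They have disjoint supports and squared norm $2^{-l}$. Define

$$S_a\xi=\sum_{l\ge2}l^{-2}2^{-la}\sum_i\xi_{li}\psi_{li}.$$

Let the $\xi_{li}$ be independent random signs, and put $g_0=S_s\xi$ and $b=S_0\xi$. Uniform convergence gives $g_0\in C^s$ and $b\in C^0$.

By A.3(i), any combination of the functions at level $l$ can be approximated from $V_m$ with relative error at most $C\min\{1,(2^l/m)^{s+1}\}$, both in $L^2$ and in $L^\infty$. Summing over levels gives $\operatorname{dist}_\infty(g_0,V_m)\le Cm^{-s}$. It also gives the following operator and Hilbert–Schmidt bounds from $\ell^2$ to $L^2$:

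$$\|Q_mS_0\|_{\rm op}\le Cm^{-1/2},\qquad\|Q_mS_s\|_{\rm op}\le Cm^{-s-1/2},\qquad\|Q_mS_s\|_{\rm HS}\le Cm^{-s}. \tag{4.5}$$

We have

$$E\beta_m=\sum_ll^{-4}2^{-ls}\sum_i\|Q_m\psi_{li}\|_2^2.$$

Every inner sum is nonnegative and is at least $2^{-l}(2^{l-1}-\dim V_m)$. The level with $4\dim V_m\le2^l<8\dim V_m$ therefore gives $E\beta_m\ge m^{-s}/(C(\log m)^4)$.

The variable $\beta_m$ is a quadratic form in the signs with matrix $(Q_mS_0)^*(Q_mS_s)$. Its variance is at most twice the squared Hilbert–Schmidt norm of this matrix, and hence at most $Cm^{-2s-1}$. By (4.5), the second moments of $\langle\rho,r_m\rangle$ and $\langle w,r_m\rangle$ obey the same bound.

Put $h=m^{-2s-4}$. By A.3(ii), $\|r_m\|_\infty\le Cm$, so $\|K(r_m1_{(0,h)})\|_2\le Cm^{-s-1}$. By (2.2), the operator $u\mapsto K(u1_{(h,1)})$ has squared Hilbert–Schmidt norm at most $C\log m$. Hence

$$E\|K(r_m1_{(h,1)})\|_2^2\le Cm^{-2s-1}\log m.$$

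For a Hilbert space valued polynomial of degree at most two in independent signs, the $L^{16}$ norm is at most an absolute constant times the $L^2$ norm [6, Ch. 3]. Apply this to $\beta_m-E\beta_m$, $\langle\rho,r_m\rangle$, $\langle w,r_m\rangle$, and $K(r_m1_{(h,1)})$. Each exceeds $m^{-s-1/4}$ in norm with probability $O(m^{-4}(\log m)^8)$. By the Borel–Cantelli lemma, almost every choice of signs satisfies (4.4). ∎

**Proof of Theorem 2.**

*Step 1: Construction.* Take $C_0$, $f$, and $\rho$ from Lemma 1, and put $R=\|\rho\|_2+1$. There is a mean zero $w\in C_c^\infty(0,1)$ with

$$\|w\|_2=1,\qquad M:=\langle w,f\rangle\ge C_0^2R+1.$$

Otherwise $f$ would define an $L^2$-bounded functional on mean zero test functions. It would then differ from an $L^2$ function by a constant, contrary to (3.5).

Take $g_0$ and $b$ from Lemma 3.$^2$ Let $\varphi\in C_c^\infty(0,1)$ be a probability density, and define

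$$p(x)=p_0(x)+\varepsilon\sum_{j\ne l}b(x_j)w(x_l)\prod_{i\ne j,l}\varphi(x_i), \tag{4.6}$$

where the sum is over ordered pairs. The added term is continuous and has compact support. Since $b$ and $w$ have mean zero, the univariate marginals remain uniform, and each bivariate marginal is

$$c(x,y)+\varepsilon\{b(x)w(y)+w(x)b(y)\}.$$

Fix $\varepsilon>0$ so small that $|p/p_0-1|\le\min(\eta,1/2)$ and that

$$y_0=\rho+(d-1)\varepsilon\{Mb+\langle b,f\rangle w\}$$

satisfies $\|y_0\|_2\le R$. Put $F(x)=\sum_jf(x_j)$, which is integrable. For additive $h$ with bounded components, conditioning on each regressor in turn and using (3.4) gives

$$\langle h,F\rangle=\sum_j\langle h_j,y_0\rangle,\qquad|\langle h,F\rangle|\le C_0R\,\|h\|_2. \tag{4.7}$$

*Step 2: The population bias.* Let

$$e_k=g-\Pi_kg,\qquad r(x)=\sum_jr_{k_j}(x_j),\qquad\beta=\sum_j\beta_{k_j}.$$

Then $e_k=r-\Pi_kr$. In this step, $o(1)$ terms are uniform in $k$ as $k_-\to\infty$. By (4.4) and (4.7),

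$$\langle r,F\rangle=\{(d-1)M+o(1)\}\,\varepsilon\beta.$$

For $h\in\mathcal V_k$, the orthogonality of $r_{k_j}$ to $V_{k_j}$ gives

$$\langle r,h\rangle=\sum_{j\ne l}\big\langle h_j,\ Kr_{k_l}+\varepsilon\beta_{k_l}w+\varepsilon\langle w,r_{k_l}\rangle b\big\rangle.$$

Thus $\|\Pi_kr\|_2\le(C_0+o(1))\varepsilon\beta$, by (3.4) and (4.4). By (4.7), $|\langle\Pi_kr,F\rangle|\le(C_0^2R+o(1))\varepsilon\beta$. The choice of $M$ now yields a $k_0$, large enough for (4.4), such that

$$\langle e_k,F\rangle\ge\frac{\varepsilon\beta}2\ge\frac{k_-^{-s}}{C(\log k_-)^4}\qquad\text{whenever }k_-\ge k_0. \tag{4.8}$$

Apply Lemma 2 to $f$ with $\sigma=1-\theta$, $t=q'$, and $m=k_-$. With the resulting $v$, put $\phi_k=F-\sum_jv(x_j)$. Since $e_k$ is orthogonal to $\mathcal V_k$,

$$\langle e_k,\phi_k\rangle=\langle e_k,F\rangle,\qquad\|\phi_k\|_{q'}\le Ck_-^{1/q-\theta}. \tag{4.9}$$

Moreover, (4.7) and the bound on $\|v\|_2$ give

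$$|\langle h,\phi_k\rangle|\le Ck_-^{1/2-\theta}\|h\|_2\qquad\forall h\in\mathcal V_k. \tag{4.10}$$

*Step 3: Small truncation vectors.* Let

$$m=m_n=\big\lfloor\{n/(\log n)^{10}\}^{1/(2s-2\theta+1)}\big\rfloor.$$

Since $2s-2\theta+1>2$, (4.1) applies to $\mathcal V_m$ with $\Delta_n=Cm(\log n/n)^{1/2}$. The bounds in this step hold wp$\to1$, simultaneously for all $k$ with $k_+\le m$. We have

$$\hat g_k-\Pi_kg=\hat\Pi_ke_k+\hat\Pi_kU.$$

Choose $g^*\in\mathcal V_m$ with $\|g-g^*\|_\infty\le Cm^{-s}$. Summing variances over an orthonormal basis of $\mathcal V_m$ gives

$$E\sup_{h\in\mathcal V_m,\ \|h\|_2\le1}|\langle g-g^*,h\rangle_n-\langle g-g^*,h\rangle|^2\le Cm^{1-2s}/n.$$

The remaining part $g^*-\Pi_kg$ of $e_k$ belongs to $\mathcal V_m$ and has $L^2$ norm at most $Ck_-^{-s}$. Markov's inequality and (4.1) therefore give $|\langle e_k,h\rangle_n|\le C\Delta_nk_-^{-s}\|h\|_2$ for all $h\in\mathcal V_k$. Taking $h=\hat\Pi_ke_k$ yields

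$$\|\hat\Pi_ke_k\|_2\le C\Delta_nk_-^{-s}.$$

For the noise term, use (4.2), (4.10), and a normal tail bound over at most $n^d$ vectors $k$. Together these estimates give

$$\begin{aligned}|\langle\hat g_k-\Pi_kg,\phi_k\rangle|&\le Ck_-^{1/2-\theta}(1+mk_-^{-s})(\log n/n)^{1/2}\\&\le Ck_-^{-s}\,m^{s+1/2-\theta}(\log n/n)^{1/2}\\&\le Ck_-^{-s}(\log n)^{-9/2},\end{aligned}$$

where the second line uses $k_-\le m$ and $s\ge1$. This is of smaller order than (4.8). By (4.9) and Hölder's inequality, for $k_-\ge k_0$,

$$\|\hat g_k-g\|_q\ge\frac{k_-^{-s_q}}{C(\log n)^4}\ge\frac{k_+^{-s_q}}{C(\log n)^4}. \tag{4.11}$$

If $k_-<k_0$, then (3.4) gives $\|\hat g_k-g\|_2\ge\|r_{k_0}\|_2/C_0>0$. So (4.11) holds in that case too.

*Step 4: Large truncation vectors.* Let $\hat G_k$ be the sample Gram matrix of an $L^2(p)$-orthonormal basis of $\mathcal V_k$. Its trace is nondecreasing in $k$ and has mean $\dim\mathcal V_k$. Apply Markov's inequality to the $O(\log n)$ vectors $(2^l,\dots,2^l)$ with $2^l\le2n$. This shows that, wp$\to1$,

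$$\operatorname{tr}\hat G_k\le Ck_+(\log n)^2\qquad\forall k\in\mathcal K_n.$$

On this event, at least $k_+/2$ eigenvalues of $\hat G_k$ are at most $C(\log n)^2$.

Given the regressors, the coefficient vector of $\hat g_k$ is normal with covariance at least $\hat G_k^{-1}/(Cn)$. A normal vector in $\mathbb R^N$ with covariance at least $\sigma^2I$ falls in a given ball of radius $a\sigma\sqrt N$ with probability at most $(a\sqrt e)^N$. To see this, multiply its maximal density by the volume of the ball. Projecting onto the eigenvectors just found, we obtain, for large enough $C$,

$$\Pr\Big(\|\hat g_k-g\|_2\le\frac{(k_+/n)^{1/2}}{C\log n}\ \Big|\ X_1,\dots,X_n\Big)\le e^{-k_+}.$$

The sum of these bounds over $k$ with $k_+\ge\log n$ tends to zero. Hence, wp$\to1$,

$$\|\hat g_k-g\|_q\ge\frac{(k_+/n)^{1/2}}{C\log n}\qquad\forall k\in\mathcal K_n\text{ with }k_+\ge\log n. \tag{4.12}$$

If $\log n\le k_+\le m_n$, both (4.11) and (4.12) apply. If $k_+<\log n$, then $(k_+/n)^{1/2}\le k_+^{-s_q}$ for large $n$, and (4.11) suffices. If $k_+>m_n$, then $k_+^{-s_q}\le(k_+/n)^{1/2}(\log n)^5$, and (4.12) suffices. This proves (4.3). ∎

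### 4.2. A Matching Upper Bound

**THEOREM 3.** *Suppose Assumptions A.1–A.4 hold, $p\in\mathcal P$, and $\operatorname{dist}_\infty(g_j,V_m)=O(m^{-s})$ for each $j$. Use a common nonrandom truncation parameter $m$ with $m\log n/n\to0$.*

*(a) For $2\le q<1/\theta$, $\|\hat g_m-g\|_q=O_p\big(m^{-s}+(m/n)^{1/2}\big)$.*

*(b) For $1/\theta\le q\le\infty$ and every $\delta>0$, $\|\hat g_m-g\|_q=O_p\big(m^\delta\{m^{-s_q}+(m/n)^{1/2}\}\big)$.*

*(c) If $p=p_0$, parts (a) and (b) hold with $\theta$ replaced by zero.*

**Comment 1.** A truncation parameter of order $n^{1/(2s_q+1)}$ gives the rate (1.2). Thus the exponent in Theorem 2 is exact under Assumption A.4. The univariate rate holds throughout $\mathcal P$ for $q<1/\theta$, and it fails by a power of $n$ somewhere in $\mathcal P$ for $q>1/\theta$.

**Comment 2.** Both ingredients of the construction are needed. Without tail dependence, $\theta=0$. Without the perturbation, part (c) applies. In particular, splines lose no power of $n$ under the exact Clayton density. When its index is positive, an arbitrarily small continuous change in the interior of the cube destroys this property.

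**Proof of Theorem 3.** Fix $t\in(2,1/\theta)$. We first show that

$$\|Kr\|_2\le Cm^{1/t-1/2}\|r\|_t\qquad\text{for }r\in L^t\text{ orthogonal to }V_m. \tag{4.13}$$

By (2.2), $\|c(x,\cdot)\|_{t'}\le Cx^{-1/t}$. Lemma 2, applied to $x\,c(x,\cdot)$ with $\sigma=0$, gives $\operatorname{dist}_{t'}(c(x,\cdot),V_m)\le Cx^{-1}m^{-1/t'}$. Hence

$$|Kr(x)|\le C\|r\|_t\min\{x^{-1/t},\ x^{-1}m^{-1/t'}\}.$$

Integrating the square separately below and above $1/m$ proves (4.13).

Write $e=g-\Pi_mg=\sum_je_j(x_j)$ with $\mathbf e=(e_1,\dots,e_d)\in\mathcal H$. By (3.4), $\|e_j\|_2\le Cm^{-s}$. Let $p_{jl}$ be the bivariate marginals of $p$, and define $\mathbf y\in\mathcal H$ by

$$y_j(x)=\sum_{l\ne j}\int_0^1(p_{jl}-c)(x,x')\,e_l(x')\,dx'.$$

Since $p-p_0$ is bounded, $\|y_j\|_\infty\le Cm^{-s}$. By Lemma 1(c), $\mathbf u=G^{-1}\mathbf y$ satisfies $\|u_j\|_t\le Cm^{-s}$.

The population normal equations say that $P_mG(\mathbf e+\mathbf u)=0$, with $P_m$ acting on each entry. Put $\mathbf v=P_m(\mathbf e+\mathbf u)$ and $\mathbf r=Q_m(\mathbf e+\mathbf u)$. The entries of $\mathbf r$ are $Q_m(g_j+u_j)$, so their $L^t$ norms are at most $Cm^{-s}$ by A.4. Lemma 1(a) and (4.13) give

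$$\|\mathbf v\|_2^2\le C\langle G\mathbf v,\mathbf v\rangle=-C\langle G\mathbf r,\mathbf v\rangle\le Cm^{1/t-1/2-s}\|\mathbf v\|_2.$$

By (2.6), $\|v_j\|_t\le Cm^{-s}$. Therefore $\|e_j\|_t\le Cm^{-s}$. A second use of (2.6) gives

$$\|e\|_q\le Cm^{-s+\max\{1/t-1/q,\,0\}}. \tag{4.14}$$

It remains to bound the last two terms of $\hat g_m-g=-e+\hat\Pi_me+\hat\Pi_mU$. On $\mathcal V_m$ we have $\|h\|_\infty\le Cm^{1/2}\|h\|_2$. Summing variances over an orthonormal basis and using (4.1) gives $\|\hat\Pi_me\|_2=O_p((m/n)^{1/2}m^{-s})$. Hence $\|\hat\Pi_me\|_\infty=O_p((m/n)^{1/2})$.

Normalize components to have equal means. Evaluation of a component at a point is then a functional on $\mathcal V_m$ of norm at most $Cm^{1/2}$. By (4.2), each component of $\hat\Pi_mU$ is $O_p((m/n)^{1/2})$ in $L^q$ for every finite $q$. By (2.6), it is $O_p(m^\delta(m/n)^{1/2})$ in $L^\infty$.

For (a), take $t>q$ in (4.14). For (b), take $1/t<\theta+\delta$. If $p=p_0$, then $\mathbf y=\mathbf u=0$, and every finite $t>2$ is allowed. This gives (c). ∎

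## 5. AUTOMATIC TRUNCATION AND TWO-STEP ESTIMATION

### 5.1. Automatic Truncation

Theorem 2 is uniform in $k$. It therefore applies to any rule for choosing $k$, including rules that use knowledge of $g$.

**THEOREM 4.** *In the setting of Theorem 2, let $q>1/\theta$, and let $\hat k$ be any random element of $\mathcal K_n$.*

*(a) Wp$\to1$, $\|\hat g_{\hat k}-g\|_q\ge C^{-1}(\log n)^{-6}\,n^{-s_q/(2s_q+1)}$.*

*(b) If $\|\hat g_{\hat k}-g\|_n^2=O_p(n^{-2s/(2s+1)})$, then, wp$\to1$,*

$$\|\hat g_{\hat k}-g\|_q\ge C^{-1}(\log n)^{-6-s}\,n^{-s_q/(2s+1)}.$$

**Comment.** The hypothesis of (b) holds for generalized $C_L$, generalized cross-validation, and cross-validation whenever the rate results in Section 5 of [1] apply with approximation exponent $s$. The rate in (b) is slower than that in (a). So tuning for squared error incurs a further loss in $L^q$.

**Proof of Theorem 4.** For (a), minimize the right-hand side of (4.3) over $k_+$.

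For (b), let $m=\lceil n^{1/(2s+1)}\log n\rceil$. By Pythagoras' theorem, $\|\hat g_k-g\|_n^2\ge\|\hat\Pi_kU\|_n^2$. If $k_j\ge m$, the latter is at least the squared sample norm of the projection of $U$ onto $\{v(x_j):v\in V_m\}$. By (4.1), each of these $d$ projections has rank at least $m$ wp$\to1$. Its squared sample norm is then at least $m/(Cn)$ wp$\to1$. The hypothesis thus forces $\hat k_+<m$ wp$\to1$. Now use the first term in (4.3). ∎

### 5.2. Two-Step Estimation

The loss can be avoided by fitting more terms than are kept, following the undersmoothing and resmoothing idea of [10,11]. Let

$$m'=\lceil n^{1/(2s)}\rceil,\qquad m=\lceil n^{1/(2s+1)}\rceil.$$

Compute $\hat g_{m'}=\sum_j\hat g_{m',j}$, and put $\tilde g(x)=\sum_j(P_m\hat g_{m',j})(x_j)$. This does not depend on how the intercept is divided among the components.

**THEOREM 5.** *Suppose Assumptions A.1, A.2, and A.4 hold, $p\in\mathcal P$, and $\operatorname{dist}_\infty(g_j,V_l)=O(l^{-s})$ for each $j$. Then $\|\tilde g-g\|_q=O_p(n^{-s/(2s+1)})$ for every $2\le q<\infty$, and $\|\tilde g-g\|_\infty=O_p(n^{-s/(2s+1)+\delta})$ for every $\delta>0$.*

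**Comment.** For spline series in the example of Theorem 2, and $q>1/\theta$, $\tilde g$ improves by a power of $n$ on every $\hat g_k$ with $k\in\mathcal K_n$. It uses no knowledge of the copula.

**Proof of Theorem 5.** Choose $g_j^*\in V_{m'}$ with $\|g_j-g_j^*\|_\infty\le Cn^{-1/2}$, and let $g^*=\sum_jg_j^*$. Put $h=\hat\Pi_{m'}(g-g^*)$ and $h'=\hat\Pi_{m'}U$, each with components of equal means. Then $\tilde g-g$ has components

$$P_mh_j+P_mh_j'+P_m(g_j^*-g_j)-Q_mg_j.$$

By (4.1), $\|h\|_2\le Cn^{-1/2}$ wp$\to1$. Hence $\|P_mh_j\|_\infty\le C(m/n)^{1/2}$, by (3.4) and A.4. The functional $u\mapsto(P_mu_j)(x)$ on $\mathcal V_{m'}$ has norm at most $Cm^{1/2}$. So (4.2) gives $\|P_mh_j'\|_q=O_p((m/n)^{1/2})$ for finite $q$. The last two terms are $O(m^{-s})$ in $L^q$ by A.4. This proves the result for finite $q$. For $q=\infty$, apply (2.6) to each component with $t$ large. ∎

## NOTES

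1. For splines, take $2^{\lceil\log_2m\rceil}$ equal intervals. Assumption A.3(i) follows from quasi-interpolation for splines, and from de la Vallée Poussin means of the zero extension of $u$ for trigonometric series. The substitution $x=2\cos\vartheta$ reduces the polynomial case to the trigonometric one. See [7] for these tools and for the facts behind A.4. Trigonometric functions may be restricted to a proper subinterval of their period, as in [1]. Assumption A.3(ii) then follows from the inequality $\|v\|_\infty\le CN\|v\|_2$ on $[0,1]$, which holds with an absolute constant for linear combinations of $N$ functions $e^{i\omega x}$ with arbitrary real frequencies [8]. Letting frequencies coalesce covers polynomials and the Fourier flexible form.

2. Almost every choice of signs in Lemma 3 works, and $w$ and $\varepsilon$ can be chosen without reference to the spaces $V_m$. One pair $(p,g)$ therefore serves for any countable collection of series that satisfy Assumption A.3.
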